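# A Polynomial Gap for Bounded-Depth Congestion-Aware Routing on FCFS Servers with Non-Exponential Service

Claude

*Autonomous unpublished manuscript*

## Abstract

Congestion-aware routing for large language model (LLM) classification prices delay with a product-form formula. On first-come-first-served (FCFS) servers, the formula is exact when service times are exponential. We ask whether it remains accurate up to a constant factor for other service laws.

Fix any non-exponential law that is positive and has all moments finite, and let every server use a rescaled copy of it. We prove that there are a depth $L$ and an exponent $\gamma>0$, depending only on the law, with the following property. For arbitrarily large $M$, some stable feedforward network with $M$ servers, Poisson arrivals, and at most $L$ visits per job has total mean occupancy at least $M^\gamma$ times its product-form value.

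We embed these networks in binary classification instances. The unique optimal policy of the product-form problem then costs at least $M^\gamma$ times its predicted cost, and at least $M^\gamma$ times as much as another queue-independent policy. The instances use unequal service rates and $O(\log M)$ servers near capacity. All other servers have utilization at most one half.

## 1 Introduction

An organization that hosts several LLMs must decide which models each job consults, knowing that every query delays other jobs. Guo, Jasin, and Lin (2026) solve this problem for binary classification with congestion-aware adaptive routing (CAAR). Their solution rests on the fact that a server with load $\Lambda_m$ and capacity $\mu_m$ holds $\Lambda_m/(\mu_m-\Lambda_m)$ jobs on average, whatever routes generate the load. Their convex program, congestion prices, and optimality certificates all follow from this formula.

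The formula covers three of the four cases in Table 1. The fourth is natural for classification, where a server may process requests in order and take a nearly constant time for each.

**Table 1.** Status of the product-form holding cost.

| Discipline | Exponential service | Non-exponential service |
|---|---|---|
| Processor sharing | Exact | Exact |
| FCFS | Exact | **This paper** |

One might expect the fourth case to cost only a constant factor. For a single server this follows from the Pollaczek–Khinchine formula. For a network it seems especially plausible when service is close to exponential, or less variable, and each job makes a bounded number of queries. We ask *whether a policy designed from server loads has a constant-factor guarantee on FCFS servers with a given service law and a given depth limit.*

**Contributions.** Our first contribution is a characterization. Among positive laws with all moments finite, the exponential is the only one for which the formula bounds total occupancy up to a constant at every fixed depth. For every other such law, the error is polynomial in the number of servers at some fixed depth. The result concerns the total over all servers. One long queue would not establish it, because the servers used to create that queue also add to the predicted cost.

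Our second contribution concerns decisions. The harmful routes can be the unique optimal CAAR policy. Omitting the queries to lightly loaded models then lowers the true cost by a polynomial factor, although it reduces no other server's load.

Our third contribution is the mechanism. Under non-exponential service, two routes can delay each other by unequal amounts. We use this asymmetry to amplify the fluctuations of Poisson traffic. The fluctuations are repeatedly handed to new jobs, so that no job needs a long route.

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 states the model and main results. Section 4 builds the amplifier. Section 5 uses it to produce a fluctuating stream, and Section 6 converts that stream into total congestion. Section 7 constructs the classification instances, and Section 8 concludes. Proofs are in the appendix.

## 2 Literature Review

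### 2.1 Load-based models of congestion

Summing $M/M/1$ delays over a network goes back to Kleinrock (1964). Baskett et al. (1975) and Kelly (1979) identify multiclass networks in which the sum is exact. Guo, Jasin, and Lin (2026) apply this theory to routes that depend on model outputs. For general service laws, Whitt (1983) gives a two-moment approximation, and Suresh and Whitt (1990) document large errors at a bottleneck in series. FCFS networks with class-independent service means are stable below capacity (Bramson 1996), but this gives no cost bound that is uniform over networks.

### 2.2 Deterministic and exponential service

The closest earlier work asks whether exponential service gives an upper bound on the mean delay under deterministic service. Harchol-Balter and Wolfe (1995) prove this for Markovian routing and give a counterexample with fixed routes. Harchol-Balter (1995) studies the question in light traffic, and Mitzenmacher (1997) proves the bound on rooted trees. The counterexample shows that the ratio can exceed one. We show that it grows polynomially at bounded route length, for every non-exponential law in our class.

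### 2.3 Methods

We use the construction of Loynes (1962), a light-traffic expansion as in Reiman and Simon (1989), and the perturbation formula for Poisson processes (Last and Penrose 2018, Chapter 19). The telescoping argument in Appendix B is standard for mean-field particle systems (Del Moral 2004). The backlog bound in Appendix C is a network-calculus argument (Le Boudec and Thiran 2001).

Two ideas in the construction also have precedents. Asymmetric couplings are a familiar source of oscillation in physics (Fruchart et al. 2021). Bursts are passed to cross traffic in adversarial FCFS examples (Andrews 2004). Our arrivals are Poisson, so the network must create the bursts itself.

## 3 Model, Policies, and Main Results

### 3.1 Service and networks

Each of $M$ models runs on one FCFS server. Simultaneous arrivals are ordered uniformly at random. Service times at model $m$ are copies of $S/\mu_m$, independent of each other and of all other primitives.

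**Assumption 1.** $S>0$ almost surely, $\mathbb ES=1$, and $\mathbb ES^p<\infty$ for every $p\ge1$.

A *network* has finitely many routes, each a sequence of distinct servers with its own independent Poisson arrivals. Its *depth* is the length of its longest route. It is *feedforward* if all routes respect one ordering of the servers. Let $\Lambda_m$ be the total rate of visits to server $m$.

Our networks are feedforward with $\Lambda_m<\mu_m$ for every $m$, so they are stable, and we study their stationary regime. Let $H$ be the mean total number of jobs present, and let
$$H^0=\sum_m\frac{\Lambda_m}{\mu_m-\Lambda_m}.$$
When $S$ is exponential, $H=H^0$.

### 3.2 Classification and the cost objective

We use the classification model of Guo, Jasin, and Lin (2026). Each job type has a Poisson arrival rate, an interior prior on the labels $\{A,B\}$, and an error penalty. Model $m$ charges a fee $c_m>0$. Its binary output has type-dependent accuracies $q^A,q^B\in(0,1)$ under the two labels, with $q^A+q^B>1$. Outputs are independent given the label.

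An *admissible policy* queries at most $L$ distinct models per job. It may use the job's type, its observed outputs, and private randomness, but no queue information. We set the holding-cost rate to one. The true cost $C(\pi)$ is the rate of penalties and fees plus $H$. The predicted cost $C^0(\pi)$ replaces $H$ by $H^0$.

We use their Theorems 1 and 2 in the following form. All minimizers of $C^0$ have the same loads. A stable policy minimizes $C^0$ if and only if every decision tree it uses minimizes its type's expected penalty plus query cost, where a query to $m$ costs
$$\chi_m=c_m+\theta_m,\qquad \theta_m=\frac{\mu_m}{(\mu_m-\Lambda_m)^2},\tag{1}$$
at that policy's loads.

### 3.3 Main results

**Theorem 1 (Polynomial gap at bounded depth).** *Suppose that $S$ satisfies Assumption 1 and is not exponential. There are an integer $L$ and a number $\gamma>0$, depending only on the law of $S$, such that the following hold for arbitrarily large $M$.*

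*(i) Some stable feedforward network with $M$ servers and depth at most $L$ satisfies $H\ge M^\gamma H^0$.*

*(ii) In some classification instance with $M$ models and depth limit $L$, the predicted cost has a minimizer $\pi^\ast$ that is unique up to unreachable histories. Moreover, for some admissible policy $\pi'$,*
$$C(\pi^\ast)\ge M^\gamma C^0(\pi^\ast),\qquad C(\pi^\ast)\ge M^\gamma C(\pi').$$

*Both policies induce stable feedforward networks. In all these networks, only $O(\log M)$ servers have utilization above one half.*

Under processor sharing, the true cost of $\pi^\ast$ is $C^0(\pi^\ast)$. The theorem therefore also separates the two disciplines. It further implies that no other formula based on loads can repair the approximation.

**Corollary 1 (Characterization).** *Under Assumption 1, the following are equivalent.*

*(a) $S$ is exponential.*

*(b) For every $L$, the ratio $H/H^0$ is bounded over stable feedforward networks of depth at most $L$.*

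*(c) For every $L$, some function of $(\Lambda_m,\mu_m)_{m\le M}$ approximates $H$ within a constant factor on these networks.*

From now on, $S$ is a fixed non-exponential variable satisfying Assumption 1. The construction is indexed by a large integer $n$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with high probability* (w.h.p.) if its failure probability is negligible. For a stream $X$ of rate $\lambda$ and an interval $I$, write $\bar X(I)=X(I)-\lambda|I|$.

## 4 Asymmetric Externalities and Amplification

### 4.1 Lanes and their linear response

Give every job a *role* in $\{0,1\}$. A *lane* is a small network with an intensity parameter $\rho$, where $1/\rho$ is an integer. Its nominal input is Poisson with rate $\rho$ per role. We use four kinds.

- In a **core lane**, every job visits two unit-rate servers in order. Between them, role-1 jobs visit $q$ further servers, each with mean service time $d/q$.
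- In a **delay lane**, jobs of one role visit a single server. The others pass instantly.
- A **mixing lane** has no server. It gives each job a new, uniformly random role.
- A **handoff lane** has one unit-rate server and a private Poisson source of rate $\rho$ per role. Input jobs are served and leave the system. The private jobs are served and form the output.

A job's *work* is the sum of its service times in the lane. We always take $\rho$ so small that $6\rho$ times the largest mean work is at most $1/2$.

Insert one extra job of role $\alpha'$ at time zero into the nominal input. Let $\kappa_{\alpha\alpha'}$ be the expected change in the counting measure of role-$\alpha$ output times. Define the matrices
$$T(\omega)=\int e^{-i\omega t}\,\kappa(dt),\qquad \mathsf D=\int t\,\kappa(dt).$$
The *transfer matrix* $T(\omega)$ gives the response of the output rates to a small input oscillation of frequency $\omega$. In a core lane, $\mathsf D_{01}$ is the expected total delay that one role-1 job imposes on role-0 jobs.

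### 4.2 An amplifying block

**Lemma 1 (Asymmetric externalities).** *Some core lane has $\mathsf D_{01}\ne\mathsf D_{10}$.*

This is the only step that needs $S$ to be non-exponential. If the rates of the two roles oscillate a quarter period apart, the asymmetry changes the amplitude at first order in $\omega$. The direction of the phase shift determines the sign of the change, so we can obtain a gain. A bounded number of repetitions then outweighs the loss in a handoff.

**Proposition 1 (Amplifying block).** *There are $\omega\in(0,1]$ and a finite sequence of lanes, ending with a handoff lane, whose combined transfer matrix maps $(1,1)^\top$ to $g\,(1,1)^\top$ with $|g|\ge2$.*

## 5 A Lightly Loaded Source of Large Fluctuations

Replace each lane of the block by a *layer* of $n/\rho$ parallel copies. Every job entering a layer picks a copy uniformly at random. The *source* consists of $b=\lfloor c_0\log n\rfloor$ such blocks in series, fed by Poisson traffic of rate $n$ per role.

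A job's random choices can all be drawn when it is born, so the source is a network in the sense of Section 3. It has $O(n\log n)$ servers, each with utilization at most $1/2$. Its depth does not depend on $n$, because each block replaces all of its input jobs.

Let $X$ be the output stream, with roles ignored. Its jobs are born in the last handoff layer, according to a Poisson process $\Pi$ of rate $2n$. Let $\ell$ be the power of two in $(n^{-1/4}/2,\,n^{-1/4}]$.

**Proposition 2 (Output of the source).** *There are constants $c_0>0$ and $\gamma\in(0,1/200]$ such that, for all large $n$ for which the source has mean occupancy at most $n^3$:*

*(i) $\mathbb E|\bar X((0,1])|\ge n^{1/2+\gamma}$.*

*(ii) The variable $o=\sup_{I\subseteq[0,\ell]}|\bar X(I)|$ satisfies $o\le n$ w.h.p. and $\mathbb E\min\{o,n\}\le n^{1/2}$.*

*(iii) W.h.p., $X[u,t]\le\Pi[u,t]+n^{0.53}+|u|/n$ for all $u\le t\le1$.*

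Part (i) says that the fluctuations are polynomially larger than those of Poisson traffic. Parts (ii) and (iii) control the stream on short and long intervals. The occupancy condition is harmless: if it fails, the source already has more congestion than we need.

## 6 From Fluctuations to Total Congestion

The source holds at least order $n$ jobs, far more than the fluctuation guaranteed by Proposition 2. We must therefore enlarge the fluctuation while adding little predicted cost.

Fix an integer $k$. A *relay* with parameters $(\lambda,a)$ sends an input stream of rate $\lambda$ through $k$ servers in series, after which those jobs leave. Each server also has its own Poisson cross stream of rate $k\lambda$. Its capacity is
$$\mu=(k+1)\lambda+\delta,\qquad \delta=a/4.$$
The departing cross jobs are merged to form the relay's output.

A surge of input jobs displaces cross jobs at all $k$ servers. The fluctuation thus grows by a factor of order $k$ while the rate grows by $k^2$. Relative to Poisson noise, only an absolute constant factor is lost.

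Attach $j=\lceil\log n/\log k\rceil$ relays in series to the source, with parameters
$$\lambda_i=2nk^{2i},\qquad a_i=(k/5)^in^{1/2+\gamma},\qquad i=0,\dots,j-1.$$
Let $H$ and $H^0$ refer to the whole network. Let $H'$ be the true mean occupancy of the relays alone when they are fed directly by $\Pi$.

**Proposition 3 (Total occupancy).** *For a sufficiently large constant $k$ and all large $n$,*
$$H\ge n^{3/2+0.8\gamma},\qquad \max\{H^0,H'\}\le n^{3/2-0.7\gamma}.$$

The relays add $O(\log n)$ servers, and a job that uses them visits at most $k+1$ servers. Since $n\le M=O(n\log n)$, this proves Theorem 1(i).

## 7 Making the Harmful Routes Optimal

It remains to make the product-form optimizer choose these routes. We create one job type per route. Label $B$ is rare and costly to miss, and each model on the route has some chance of detecting it. The detection probabilities determine both the set of queries and their order.

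**Proposition 4 (Embedding).** *For the network of Section 6 and any finite $\underline H\le H$, there is a classification instance on the same servers, with depth limit equal to the network's depth, such that $C^0$ has a unique minimizer $\pi^\ast$ and*
$$C(\pi^\ast)\ge\underline H/2,\qquad C^0(\pi^\ast)\le5H^0+1,\qquad C(\pi')\le H'+8H^0+1.$$
*Here $\pi^\ast$ follows each route until the first output $B$, and $\pi'$ queries exactly the relay models on each route.*

Propositions 3 and 4 give cost ratios of order at least $n^{1.5\gamma}$. This proves Theorem 1(ii).

## 8 Conclusion

On FCFS servers, exponential service is essential to the worst-case accuracy of load-based routing. Under Assumption 1, every other law admits bounded-depth instances in which both the predicted cost and the recommended policy are wrong by a polynomial factor. Lightly loaded models can have a large effect on total cost through the timing of the traffic that they pass on.

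The result is a worst-case statement. It uses many job types, unequal service rates, and a few nearly saturated servers. The depth $L$ may be large and the exponent $\gamma$ small. We have not determined the smallest depth at which the gap appears, the best exponent, or the size of the gap when every utilization is bounded away from one.

# Appendix: Proofs

## A Proofs of Results in Section 4

**The auxiliary queue.** Feed the work of all jobs entering a lane into one unit-speed server. The lane's unfinished work decreases at rate at least one while it is positive. Hence the lane is empty whenever this *auxiliary queue* is empty.

A *cell* is an interval $[t,t+1)$ with $t\in\mathbb Z$. Call a lane input *light* if it is Poisson, or an independent selection from a fixed set of jobs, and has mean at most $4\rho$ in each cell. The work in distinct cells is then independent, with mean at most $1/2$ and uniformly bounded moments.

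A busy period that meets $m$ cells requires work at least $m-2$ in those cells. For a given run of $m$ cells, this has probability $O(m^{-p})$ for every $p$, by Rosenthal's inequality. Summing over the runs that contain a given time gives the following fact.

> **(A)** The auxiliary busy period covering a given time has length and job count with finite moments of all orders. The bounds are uniform over light inputs and over smaller $\rho$, and remain valid after inserting up to two jobs.

An inserted job changes the output only within its own auxiliary busy period. Thus $\kappa$ is supported on $[0,\infty)$, and $|\kappa|$ has finite moments of all orders. In particular,
$$T(\omega)=T(0)-i\omega\mathsf D+O(\omega^2).\tag{2}$$

**Proof of Lemma 1.** Put just two jobs in a core lane: role 0 at time $0$ and role 1 at time $y$. Let $w_\alpha(y)$ be the total waiting time of the role-$\alpha$ job. We claim that, as $\rho\to0$,
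$$\mathsf D_{10}-\mathsf D_{01}=\rho\int\mathbb E[w_1(y)-w_0(y)]\,dy+o(\rho).\tag{3}$$

Suppose the inserted job's busy period contains two other jobs. Then either it is longer than $\rho^{-0.1}$, or two Poisson points lie within $\rho^{-0.1}$ of zero. By (A), this has probability $O(\rho^{1.8})$, and Hölder's inequality bounds its contribution by $o(\rho)$. Busy periods with exactly one other job give the integral, by the Mecke formula and dominated convergence. This proves (3).

At a unit-rate server with arrival gap $y\ne0$, the expected difference of the two waits is
$$\psi(y)=\operatorname{sgn}(y)\,\mathbb E(S-|y|)^+.$$
This function is odd, bounded, integrable, and continuous away from zero. The first server therefore contributes zero to (3).

For $y>0$, the departure gap at the first server is $(y-S_0)^++S_1$, where $S_0,S_1$ are the two service times. Let $F$ be the law of $S$. Since $\mathbb ES_0=1$, the mean image of Lebesgue measure on $(0,\infty)$ under this map is
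$$F(du)+\mathbb P(S\le u)\,du=du+\sigma_+(du),\qquad \sigma_+(du)=F(du)-\mathbb P(S>u)\,du.$$
The equation $\sigma_+=0$ forces $\mathbb P(S>u)=e^{-u}$. Hence $\sigma_+\ne0$.

Negative gaps give the mirror image. Let $\sigma$ be the sum of $\sigma_+$ and its reflection. Role 1 next spends an independent time $V$, distributed as $d$ times the average of $q$ copies of $S$, at its extra servers. Because $\int\psi=0$, the integral in (3) equals $\mathbb E\,(\psi*\sigma)(V)$.

For $\omega\ne0$,
$$\widehat\psi(\omega)=-2i\,\omega^{-2}\,\mathbb E[\omega S-\sin(\omega S)]\ne0.$$
Thus $\psi*\sigma$ is not zero almost everywhere. It is odd and bounded, and it has at most countably many discontinuities. Choose a continuity point $d>0$ at which it is nonzero. Since $V\to d$ in probability as $q\to\infty$, the integral in (3) is nonzero for large $q$. Now take $\rho$ small. ∎

**Proof of Proposition 1.** Fix the core lane of Lemma 1. It has $T(0)=I$. Starting from $(1,1)^\top$, multiply coordinate 1 by $-i$, apply $T(\omega)$, multiply coordinate 0 by $-i$, and replace both coordinates by their average. By (2), the resulting multiplier is
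$$-\frac i2\bigl(T_{00}+T_{11}-iT_{01}+iT_{10}\bigr)=-i\Bigl(1-\frac{i\omega}2(\mathsf D_{00}+\mathsf D_{11})+\frac\omega2(\mathsf D_{10}-\mathsf D_{01})\Bigr)+O(\omega^2).$$
Exchanging the two phase shifts reverses the sign of the term $\mathsf D_{10}-\mathsf D_{01}$. One of the two choices therefore has modulus above one for all small $\omega>0$.

Fix any handoff lane. Its four kernels are equal and have total mass zero. Their first moment is positive, because an extra job can only delay the private jobs and sometimes does. By (2), its multiplier is nonzero for all small $\omega>0$. Fix $\omega\le1$ with both properties.

A mixing lane performs the averaging exactly. To approximate a phase shift, use $r$ delay lanes with mean service time $\pi/(2\omega r)$. As their intensities tend to zero, (A) shows that their combined multiplier for the delayed role tends to $(\mathbb Ee^{-i\pi S/(2r)})^r$. This tends to $-i$ as $r\to\infty$.

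Some finite sequence of lanes therefore has a multiplier of modulus above one. Repeat it enough times, and append the handoff lane. ∎

## B Proofs of Results in Section 5

**Proof of Proposition 2.** Let $N=O(\log n)$ be the number of layers. Represent a stream by the measure on $\mathbb R\times\{0,1\}$ that gives mass $1/n$ to each job. The mass of a time interval includes both roles. Write $\|\cdot\|$ for total variation, and $\mathbf m$ for Lebesgue measure on each role.

*Step 1: A capped system.* Fix a smooth function $\varphi$ with $0\le\varphi(x)\le\min\{1,4/x\}$, equal to $1$ on $[0,3]$ and to $4/x$ on $[5,\infty)$. In the *capped system*, before each layer, every job in a cell of mass $x$ is kept independently with probability $\varphi(x)$. Conditional on earlier layers, every lane then has light input.

Let $\hat\eta$ be the measure $\eta$ multiplied by this factor in each cell. For layer $l$, let $\Phi_l(\eta)$ be $1/\rho$ times the mean output of one lane with Poisson input of intensity $\rho\hat\eta$.

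Along a segment of intensities, the first two derivatives of a Poisson expectation are integrals of the expected first and second insertion differences (Last and Penrose 2018, Chapter 19). By (A), these differences are uniformly bounded in total variation. The map $\eta\mapsto\hat\eta$ also has bounded first and second derivatives. Hence there are a constant $K\ge2$ and linear maps $\Phi_l'(\eta)$, given by kernels of norm at most $K$, such that
$$\|\Phi_l\eta'-\Phi_l\eta\|\le K\|\eta'-\eta\|,\qquad \|\Phi_l\eta'-\Phi_l\eta-\Phi_l'(\eta)(\eta'-\eta)\|\le K\|\eta'-\eta\|^2.\tag{4}$$
Also $\Phi_l\mathbf m=\mathbf m$, and $\Phi_l'(\mathbf m)$ is convolution with the lane's kernel $\kappa$.

By induction, a composition of at most $N$ of these maps satisfies (4) with constant $\Theta=K^{3N}$. Choose $c_0$ so that $\Theta\le n^{1/100}$. Choose $\gamma\in(0,1/200]$ so that $2^b\ge n^{2\gamma}$ for large $n$. Set
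$$R=\lceil n^{\gamma/2}\rceil,\qquad \tau=\lfloor R/N\rfloor.$$

Removing the jobs that enter a lane before an integer time $u$ affects its output after $u+\tau$ only if the auxiliary queue is busy throughout $[u,u+\tau]$. By (A) and (4), for $u\ge-R$,
$$|\Phi_l\eta'-\Phi_l\eta|\bigl([u+\tau,R)\bigr)\le K|\eta'-\eta|\bigl([u,R)\bigr)+\text{negligible}.\tag{5}$$

The *windowed system* is the capped system with all births and all streams restricted to $[-R,R)$. Its maps also satisfy (4). On $[-R+\tau,R)$, they differ negligibly from the maps $\Phi_l$.

*Step 2: The deterministic response.* Give the windowed system input rate $n(1+s\cos(\omega t+\vartheta))$ per role, where $s$ is either $0$ or $n^{-1/2}/R$. Let $\eta_l$ be its stream after layer $l$. Let $\bar\eta_l$ be the result of applying its first $l$ maps to $\mathbb E\eta_0$.

Put $z_0=e^{i\vartheta}(1,1)^\top$ and $z_l=T_l(\omega)z_{l-1}$, and define
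$$\xi_l=\mathbf m+s\operatorname{Re}(z_le^{i\omega t})\mathbf 1_{[-R,R)}(t)\,dt.$$
By (4) and the moment bounds on $\kappa$, the distance between $\Phi_l\xi_{l-1}$ and $\xi_l$ on $[-R+\tau,R)$ is $O(K^{2l}s^2R^2)$ plus a negligible term. Iterating (5) gives
$$|\bar\eta_l-\xi_l|\bigl([-R+l\tau,R)\bigr)=O(\Theta/n).\tag{6}$$
Each of these intervals contains $[0,1]$.

*Step 3: The finite system.* Condition on $\eta_{l-1}$. One lane selects each job independently with probability $O(1/n)$, and it receives $O(R)$ jobs on average. Couple each selection with a Poisson variable of the same mean. The sum of the squared selection probabilities is $O(R/n)$. Hence $\mathbb E[\eta_l\mid\eta_{l-1}]$ is within $O(R^2/n)$ of the image of $\eta_{l-1}$ under the layer's map.

The randomness of layer $l$ consists of independent variables of two kinds:

- one per input job, recording its retention, lane, service times, tie-breaking, and output role;
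- one per lane, recording its private jobs.

Their number is $O(nR)$ in every $L^p$, because all jobs of a stream come from one Poisson population of rate $O(n)$. Resampling one variable affects at most two lanes, each containing $O(R)$ jobs in every $L^p$. Revealing the variables one at a time therefore gives a measure-valued martingale from $\mathbb E[\eta_l\mid\eta_{l-1}]$ to $\eta_l$. Its increments have total variation $O(R/n)$ in every conditional $L^p$. The same description applies to $\eta_0$, which is an average of $n$ independent Poisson processes.

Fix $m\ge l$ and a family of disjoint intervals $I$. Apply the maps of layers $l+1,\dots,m$ to this martingale, and record the masses of the intervals as a Euclidean vector. By (4), each increment of this vector is a martingale difference of size $O(\Theta R/n)$ plus a remainder of size $O(\Theta R^2/n^2)$.

Sum the increments over all layers $l\le m$. The sum telescopes to $\eta_m-\bar\eta_m$, up to the coupling errors above. The remainders and coupling errors total $O(N\Theta R^3/n)$. By Burkholder's inequality in Hilbert space, the martingale terms total $O(N\Theta R^{3/2}n^{-1/2})$ in every $L^p$. Consequently,
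$$|\mathbb E\eta_m(I)-\bar\eta_m(I)|\le n^{-0.98},\qquad \Bigl(\sum_I|\eta_m(I)-\bar\eta_m(I)|^2\Bigr)^{1/2}\le n^{-0.48}\quad\text{w.h.p.}\tag{7}$$

*Step 4: Removing the window and the cap.* Take $s=0$ and drive all systems by the same randomness. If two versions of a lane receive the same jobs after some time, their auxiliary workloads remain ordered. The lanes agree once the larger workload reaches zero.

By (A) and a union bound over lanes, the windowed and capped systems therefore agree w.h.p. after layer $l$ on $[-R+l\tau,R)$, for all $l$. By (6) and (7), w.h.p. every capped stream has mass below $3$ in the cell $[0,1)$. The capped system is invariant under integer shifts. So w.h.p. it discards no job in any prescribed interval of polynomial length.

Now compare the capped system with the true source. The source's mean unfinished work is $O(n^3)$, because each job has a bounded number of services left and each server has bounded mean residual service.

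Fix an integer $D$ and put
$$P=n^{D+5},\qquad R_*=n^3P,\qquad t_l=-R_*-4(N-l)P.$$
By Markov's inequality, outside an event of probability $O(n^{-D-1})$, every lane of both systems holds work at most $P$ at all the times $t_l$. W.h.p., every capped lane receives less than $3P$ work in each interval $[t_{l-1},t_l]$.

Suppose the inputs to layer $l$ agree on $[t_{l-1},2]$. Restart the auxiliary queues at $t_{l-1}$ from the lanes' unfinished work. Both empty before $t_l$, so the outputs agree on $[t_l,2]$. By induction, the true and capped systems agree on $[-R_*,2]$, outside an event of probability $O(n^{-D-1})$. Since $D$ is arbitrary, the true and windowed systems agree on $[0,1]$ w.h.p.

*Step 5: Part (i).* Take $s=n^{-1/2}/R$. We have $z_N=g^bz_0$ and $|\int_0^1e^{i\omega t}dt|\ge1/2$. We can thus choose $\vartheta$ so that $\xi_N((0,1])-2\ge s2^b$.

Let $Z=\min\{n,\ n|\eta_N((0,1])-2|\}$. By (6) and (7), the truncation is inactive w.h.p. The untruncated variable has a polynomially bounded second moment. Hence
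$$\mathbb E_sZ\ge ns2^b-O(n^{0.02})\ge n^{1/2+1.5\gamma}/3.$$

The log-likelihood ratio of the modulated input to the unmodulated input is a Poisson sum plus a constant. Under the modulated law, it has mean and variance $O(ns^2R)=O(1/R)$, and its jumps are $O(s)$. The likelihood ratio is therefore at most $2$ w.h.p. It follows that $\mathbb E_0Z\ge\mathbb E_sZ/2-o(1)$. Step 4 transfers this bound to $X$.

*Step 6: Part (ii).* Apply (6) and (7) with $s=0$ to every dyadic partition of $[0,1]$ with mesh between $1/(2n)$ and $\ell$. W.h.p., each partition satisfies $\sum_I\bar X(I)^2=O(n^{1.04})$.

Let $W$ be a dyadic interval of length $\ell$. Every subinterval of $W$ can be approximated from inside and from outside, up to length $O(1/n)$, by at most two dyadic intervals of each size. Thus
$$\sup_{I\subseteq W}|\bar X(I)|\le O(1)+2\sum_{\text{sizes}}\Bigl(\sum_{I\subseteq W\text{ of that size}}\bar X(I)^2\Bigr)^{1/2}.$$
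W.h.p., this is at most $n$ for every $W$. By Cauchy–Schwarz, its average over $W$ is $O(\ell^{1/2}n^{0.52}\log n)=o(n^{1/2})$. Stationarity of $X$ gives (ii).

*Step 7: Part (iii).* Let $Y(t)$ count the output jobs that have been born but have not yet left the last layer. Then
$$X[u,t]=\Pi[u,t]+Y(u-)-Y(t).$$

In the windowed system, $Y(t)=\Pi[-R,t]-n\eta_N([-R,t])$. Apply (6) and (7) on a grid of mesh $1/n$, and use monotonicity of the two counts between grid points. W.h.p., $Y$ stays within $O(n^{0.52})$ of one deterministic constant on $[0,1]$. By Step 4 and integer shifts, the same holds for the true source on $[-R_*,1]$, outside probability $O(n^{-D-1})$. This proves the bound for $u>-R_*$.

For earlier times, use $\mathbb EY\le n^3$. The maximal ergodic inequality gives
$$\mathbb P\Bigl(\sup_{i\ge1}\frac{|Y(-iP)-Y(0)|}{i}>\frac P{4n}\Bigr)\le\frac{8n^4}P.$$
Outside probability $O(n^{-D-1})$, we also have $Y(0)\le P$ and $\Pi[-iP,-(i-1)P]\le4nP+i$ for all $i\ge1$. These three bounds give $Y(u-)\le|u|/n$ for all $u\le-R_*$. Since $D$ is arbitrary, (iii) follows. ∎

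## C Proofs of Results in Section 6

A superscript $+$ denotes the parameters of the next relay, and we define $\lambda_j,a_j$ by the formulas of Section 6. Thus
$$\lambda^+=k^2\lambda,\qquad \delta^+=k\delta/5,\qquad \mu^+\le k^2\mu.$$
Put $\zeta=\gamma/10$.

### C.1 Upper bounds on backlog

For $t\le1$, let $G(t)=\Xi+(1-t)/n$. Here $\Xi\ge1$ is the least number for which the following hold for all $u\le t\le1$ and all relay servers.

- **(E1)** The cross arrivals in $[u,t]$ number at most $(k\lambda+\delta/16)(t-u)+(\mu/\delta)G(t)$.
- **(E2)** If the server is busy throughout $[u,t)$, its departures there number at least $(\mu-\delta/16)(t-u)-(\mu/\delta)G(t)$.
- **(E3)** $\Pi[u,t]\le(\lambda_0+\delta_0/4)(t-u)+(\mu_0/\delta_0)G(t)$.

We claim that
$$\mathbb E\,\Xi\le n^\zeta,\qquad \Xi\le n^\zeta\quad\text{w.h.p.}\tag{8}$$

A random walk with drift $-\varepsilon$ and uniformly bounded step moments has a maximum of size $O(1/\varepsilon)$ in every $L^p$. This follows from the Rosenthal and Doob inequalities on dyadic blocks.

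In (E2), the shortfall in departures is at most
$$\max_{r\ge1}\Bigl\{\Bigl(1-\frac{\delta}{16\mu}\Bigr)(S_1+\dots+S_r)-r+1\Bigr\},$$
where $S_1,S_2,\dots$ are the normalized service times read backward from the job in service just before $t$. Seen from a typical job, these are i.i.d., because a feedforward server's service times are independent of its arrivals. Conditions (E1) and (E3) involve the analogous walks of exponential gaps.

Sum the tail bounds over jobs and servers by Campbell's formula. For every $p>2$ and $x\ge1$, this gives
$$\mathbb P(\Xi>x)\le C_pn^{O(1)}\sum_{m\ge0}(x+m/n)^{-p}\le C_p'n^{O(1)}x^{1-p}.$$
The exponent of $n$ does not depend on $p$, so (8) follows.

**Lemma 2 (Backlog in a relay).** *Let $n$ be large and $k\mu/\delta\le\beta\le\delta\sqrt n$. Suppose that a relay's input satisfies*
$$X[u,t]\le(\lambda+\delta/2)(t-u)+\beta G(t)\qquad(u\le t\le1).\tag{9}$$
*Then each of its servers holds at most $6\beta G(t)$ jobs at any time $t\le1$. Its output satisfies (9) with $\lambda^+$, $\delta^+$, and $\beta^+=7k\beta$.*

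**Proof.** Put $t_k=t$. Going backward, let $t_{m-1}$ be the last time at or before $t_m$ just before which server $m$ is empty. By (E1) and (E2), the input jobs leaving server $m$ during $[t_{m-1},t_m)$ number at least
$$(\lambda+7\delta/8)(t_m-t_{m-1})-2(\mu/\delta)G(t_m).$$
Every input job that reached server $m$ before $t_{m-1}$ has already left it. Summing over $m$, the number $U$ of input jobs in the relay therefore satisfies
$$U(t-)\le\beta G(t)+2k(\mu/\delta)G(t_0)-\tfrac38\delta(t-t_0)\le3\beta G(t).$$
Here we used $G(u)=G(t)+(t-u)/n$ and $\beta/n=o(\delta)$.

Suppose a server's current busy period began at $u$. Its content at time $t$ is at most
$$U(u-)+\beta G(t)+2(\mu/\delta)G(t)-\tfrac38\delta(t-u)\le6\beta G(t).$$

The output in $[u,t]$ is at most the relay's content just before $u$ plus the cross arrivals in $[u,t]$. This is at most
$$6k\beta G(u)+(\lambda^++k\delta/16)(t-u)+\beta G(t).$$
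Since $\delta^+/2=k\delta/10$, the last claim follows. ∎

We apply the lemma in two cases.

- If the relays are fed by $\Pi$, take $\beta_0=k\mu_0/\delta_0=O(n^{1/2-\gamma})$. Then (9) always holds, by (E3).
- If they are fed by a source to which Proposition 2 applies, take $\beta_0=n^{0.54}$. Then (9) holds w.h.p., by (E3) and Proposition 2(iii).

In both cases $\beta_i=(7k)^i\beta_0$. The restrictions on $\beta$ persist, because $\mu^+/\delta^+\le5k\mu/\delta$ and we will choose $k$ so that $35^j\le n^\zeta$.

### C.2 Transmission of fluctuations

Suppose that the relays are fed by the source and that Proposition 2 applies. For each relay put $\nu=n^\zeta\sqrt\mu$. W.h.p., the following hold for every relay server and every interval $I\subseteq[-2,1]$.

- The cross arrivals in $I$ are within $\nu$ of $k\lambda|I|$.
- The departures in $I$ are at most $\mu|I|+\nu$.
- If the server is busy throughout $I$, the departures are at least $\mu|I|-\nu$.

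These follow from moment bounds for i.i.d. sums. The services begun after time $-2$ are i.i.d., and the normalized length of the service then in progress has uniformly bounded moments.

Let $\mathcal G$ be the event on which these bounds hold, the source satisfies (9), $\Xi\le n^\zeta$, and the bound $o\le n$ of Proposition 2(ii) holds on $[-\ell,0]$ and $[1-\ell,1]$. It holds w.h.p.

Let $w_m(t)$ be the time that the oldest job at server $m$ has spent there, or zero if the server is empty. All cross jobs that arrived after it are still present. On $\mathcal G$, Lemma 2 therefore gives $w_m(t)\le n^{-0.4}$ for $t\in[-1,1]$, provided $k\ge7$.

We follow each stream in two windows ending at times $0$ and $1$. The windows initially have length $\ell$, and we shorten them by $2n^{-0.4}$ after each server. There are $O(\log n)$ relay servers, so the lengths stay above $\ell/2$.

For a stream $X$, let $o(X)$ be the supremum of $|\bar X(I)|$ over intervals inside either of its windows. Let $y(X)=\bar X((0,1])$.

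**Lemma 3 (Transmission through a relay).** *For a relay with input $X$ and output $X^+$, put $e=o(X)+\delta\ell+\nu$. There is an absolute constant $C_0\ge35$ such that, on $\mathcal G$,*
$$e^+\le C_0ke,\qquad \max\{-y(X^+),0\}\ge\frac k2\max\{y(X)-\delta,0\}-C_0k^2e.$$

**Proof.** All implied constants in this proof are absolute. Let $X_m$ be the stream of input jobs leaving server $m$, with $X_0=X$. Write $o_m=o(X_m)$ and $y_m=y(X_m)$. Let $Q_m$ be the content of server $m$.

By FCFS, at any time in the windows of $X_m$, the input jobs at server $m$ number $\lambda w_m$ up to an error $o_{m-1}$. The cross jobs number $k\lambda w_m$ up to an error $\nu$.

Within either window, $Q_m$ varies by at most $o_{m-1}+\delta\ell+2\nu$. For a decrease, use the upper bound on departures. For an increase, count arrivals and departures from the later of the initial time and the start of the current busy period. Hence, for $u,t$ in one window,
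$$(k+1)\lambda|w_m(t)-w_m(u)|\le3o_{m-1}+\delta\ell+4\nu.\tag{10}$$

The jobs departing between $u$ and $t$ arrived between $u-w_m(u)$ and $t-w_m(t)$. If arrivals are tied, their number lies between the counts of the open and closed intervals, and $o_{m-1}$ covers both. Thus (10) gives
$$o_m\le\Bigl(1+\frac3{k+1}\Bigr)o_{m-1}+\frac{\delta\ell+4\nu}{k+1}.$$
It follows that $o_m=O(e)$ for every $m\le k$. By (10) again, each cross output has deviation $O(e)$ in its windows. Hence $o(X^+)=O(ke)$, which proves the first claim.

Let $\Delta w_m=w_m(1)-w_m(0)$. Conservation of input jobs gives
$$y_m=y_{m-1}-\lambda\Delta w_m+O(e).$$
The bound on departures gives
$$(k+1)\lambda\Delta w_m=Q_m(1)-Q_m(0)+O(e)\ge y_{m-1}-\delta-O(e).$$
Combining these,
$$y_m-\delta\le\frac k{k+1}(y_{m-1}-\delta)+O(e).$$
Since $(k/(k+1))^k\le1/2$, we obtain $y_0-y_k\ge(y_0-\delta)/2-O(ke)$ whenever $y_0\ge\delta$.

Finally, conservation of cross jobs gives
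$$y(X^+)=-k\lambda\sum_m\Delta w_m+O(k\nu)=-k(y_0-y_k)+O(k^2e).$$
This proves the second claim. ∎

### C.3 Total occupancy

**Proof of Proposition 3.** Fix $k\ge7$ with $\log C_0/\log k<\zeta$. Then $C_0^j\le n^\zeta$ for large $n$, and $n\le k^j<kn$.

*Upper bounds.* The source contributes $O(n\log n)$ to $H^0$. The relays contribute at most
$$\sum_{i<j}k\mu_i/\delta_i=O\bigl((5k)^jn^{1/2-\gamma}\bigr).$$
By Lemma 2 and (8),
$$H'=O\bigl((7k)^jn^{1/2-\gamma+\zeta}\bigr).$$
For large $n$, both $H^0$ and $H'$ are therefore at most $n^{3/2-\gamma+3\zeta}=n^{3/2-0.7\gamma}$.

*Lower bound.* If the source has mean occupancy above $n^3$, there is nothing to prove. Otherwise Proposition 2 applies. Let $y^{(i)}$ and $e^{(i)}$ be the quantities of Lemma 3 for the stream after $i$ relays.

Proposition 2(ii) gives $\mathbb E[e^{(0)}\mathbf 1_{\mathcal G}]=O(n^{1/2+\zeta})$. By Lemma 3, uniformly in $i\le j$,
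$$\mathbb E[e^{(i)}\mathbf 1_{\mathcal G}]=O(k^in^{1/2+2\zeta})=o(a_i),$$
because $a_i\ge k^in^{1/2+\gamma-\zeta}$.

We show by induction that $\mathbb E|y^{(i)}|\ge a_i$. The case $i=0$ is Proposition 2(i). Since $\mathbb Ey^{(i)}=0$, the induction hypothesis gives
$$\mathbb E\max\{y^{(i)}-\delta_i,0\}\ge a_i/2-a_i/4=a_i/4.$$
Departures in unit time are bounded by renewal counts, so $y^{(i)}$ has a polynomially bounded second moment. The complement of $\mathcal G$ therefore contributes negligibly. Lemma 3 now gives
$$\mathbb E|y^{(i+1)}|=2\,\mathbb E\max\{-y^{(i+1)},0\}\ge ka_i/4-o(a_i)\ge a_{i+1}.$$

The final output in $(0,1]$ equals a Poisson count of mean $\lambda_j$ minus the change in the number of cross jobs in the last relay. Hence $a_j\le\sqrt{\lambda_j}+2H$. Since $\sqrt{\lambda_j}=k^j\sqrt{2n}=o(a_j)$, we obtain
$$H\ge n^{3/2+\gamma-2\zeta}=n^{3/2+0.8\gamma}$$
for large $n$. ∎

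**Proof of Corollary 1.** If $S$ is exponential, then $H=H^0$, which gives (b) and (c). Otherwise Theorem 1(i) contradicts (b).

The loads in that theorem can also be generated by routes of length one. By the Pollaczek–Khinchine formula, that network has occupancy at most $\mathbb ES^2\cdot H^0$. Two networks with identical loads and capacities thus differ in occupancy by a factor of at least $M^\gamma/\mathbb ES^2$. This contradicts (c). ∎

## D Proofs of Results in Section 7

**Lemma 4 (Rare early exits).** *Fix a stable feedforward network with mean occupancy $H$. Let each job independently leave its route early with probability at most $\varepsilon$, independently of arrivals and service times. The resulting mean occupancies satisfy $\liminf_{\varepsilon\to0}H_\varepsilon\ge H$.*

**Proof.** Use the same arrivals, service times, and tie-breaking variables in both networks. We show, in feedforward order, that each server's history on any bounded interval agrees in the two networks with probability tending to one.

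Assume this for the upstream servers. The work reaching the next server in an interval of length $x$ then converges in probability to its original value. Its mean is no larger than the original mean, so it also converges in $L^1$.

By the ergodic theorem, for large $x$ the original work divided by $x$ is arbitrarily close in $L^1$ to the utilization, which is below one. Apply the maximal ergodic inequality to blocks of length $x$. It shows that Loynes's supremum for the workload is attained within a fixed bounded past, with probability arbitrarily close to one and uniformly for small $\varepsilon$.

The two workloads at any fixed time therefore agree with probability tending to one. The histories agree from the next empty time onward. Taking the fixed time far enough in the past completes the induction. Fatou's lemma gives the claim. ∎

**Proof of Proposition 4.** Give every model the same small fee $c$, and compute $\chi_m$ from (1) at the loads of the network.

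*Prices along a route.* On every route, source servers precede relay servers. Relay prices $\mu/\delta^2$ are equal within a relay and increase from one relay to the next. Source servers have utilization at most $1/2$, so
$$\sum_{m\in\text{source}}\Lambda_m\theta_m\le2H^0.$$

For a route $r$ with arrival rate $\lambda_r$, define
$$E_r=c+2\sum_{m\in r\cap\text{source}}\chi_m.$$
Then $\sum_r\lambda_rE_r\le4H^0+O(c)$ as $c\to0$, with the network fixed.

The sequence $\max\{E_r,\chi_m\}$ is nondecreasing along $r$. We can therefore choose numbers $t_m$, strictly increasing along $r$, with
$$\max\{E_r,\chi_m\}<t_m<E_r+\chi_m.$$
Put $f_m=1-\chi_m/t_m\in(0,1)$. These numbers depend on $r$.

*An instance with boundary accuracies.* Create a type of rate $\lambda_r$ for each route. Its label is $B$ with a small probability $p$, and its penalty $b_r$ is defined by
$$b_r\,p\prod_{m\in r}f_m=E_r.$$
A model on the route always outputs $A$ under label $A$. Under label $B$, it outputs $A$ with probability $f_m$. Models off the route output fair coins.

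At positive query costs, an optimal tree never queries a fair coin, and it stops with decision $B$ after any informative output $B$. For small $p$, it decides $A$ if it sees no such output, because $b_r\to\infty$ as $p\to0$. The tree is therefore described by an ordered subset $v=(v_1,v_2,\dots)$ of $r$. Its cost is
$$(1-p)\sum_i\chi_{v_i}+p\sum_i\chi_{v_i}\prod_{l<i}f_{v_l}+E_r\prod_{m\in r\setminus v}f_m^{-1}.$$

Omitting a nonempty set $J\subseteq r$ increases the last term by at least
$$E_r\sum_{m\in J}(f_m^{-1}-1)=\sum_{m\in J}\frac{E_r\chi_m}{t_m-\chi_m}>\sum_{m\in J}\chi_m.$$
For small $p$, every optimal tree thus uses all of $r$. Exchanging adjacent queries shows that the unique best order is by increasing $\chi_m/(1-f_m)=t_m$. This is the order of $r$.

Both conclusions persist for prices in a neighborhood that does not depend on small $p$. The prices induced by $\pi^\ast$ converge to the original prices as $p\to0$. Fix $p$ so small that each type's tree is its unique minimizer at the induced prices.

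*Interior accuracies.* Replace $q^A=1$ by $1-\varepsilon$ on each route. Give the off-route models accuracies $1/2+\varepsilon$. For small $\varepsilon$, all accuracies are interior and satisfy $q^A+q^B>1$.

Before this change, every output history already had positive probability. Trees that differ at a reachable history therefore had strictly higher cost than the chosen tree. There are finitely many trees, and their costs and the induced prices are continuous in $\varepsilon$. Each chosen tree thus remains the unique minimizer for small $\varepsilon$.

By the optimality condition in Section 3.2, $\pi^\ast$ minimizes $C^0$. Every other minimizer has the same loads, hence the same prices and the same trees.

*Costs.* Choose $c$, then $p$, then $\varepsilon$ sufficiently small. Under $\pi^\ast$, the penalty rate is arbitrarily close to $\sum_r\lambda_rE_r$, the fees are $O(c)$, and the predicted occupancy is at most $H^0$. Hence $C^0(\pi^\ast)\le5H^0+1$.

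A job leaves its route early under $\pi^\ast$ with probability at most $p+L\varepsilon$. Lemma 4 gives $C(\pi^\ast)\ge\underline H/2$.

Policy $\pi'$ queries all relay models on the route and no source model. It decides $B$ if any output is $B$, and $A$ otherwise. Its queueing network is exactly the relays fed by $\Pi$, so its occupancy is $H'$. Moreover,
$$\prod_{m\in r\cap\text{source}}f_m\ge1-\sum_{m\in r\cap\text{source}}\frac{\chi_m}{E_r}\ge\frac12.$$
Its expected penalty for type $r$ is therefore at most $2E_r+o(1)$ as $\varepsilon\to0$. Thus $C(\pi')\le H'+8H^0+1$. ∎
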